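# Identifiability of Open Quantum Systems from a Probe: A Sharp Threshold in the Number of Noise Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear realization theory fixes the generator of a partially observed open quantum system only up to a similarity transformation. We ask when complete positivity reduces this freedom to a unitary change of basis. We consider finite-dimensional, time-independent Lindblad dynamics and the exact statistics of a $d$-dimensional probe under trusted control and repeated projective measurement. The rest of the system is hidden. If at most $d^2-2$ jump operators act on the probe, then almost every model is identifiable up to a hidden unitary, among all Lindblad models of no larger dimension. The size of the hidden part, the noise inside it and the initial state are arbitrary. Moreover, every larger finite-dimensional model with the same statistics is a completely positive dilation of the true one. The threshold is sharp for every hidden dimension $D\ge2$: with $d^2-1$ such jump operators and one hidden jump operator, identifiability fails on a nonempty open set. We also treat connected networks with generic two-body couplings and any number of jump operators that are sums of single-site terms. There, the indistinguishable models of no larger dimension are, up to a hidden unitary, exactly the physical partial transposes of the true one.

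## I. Introduction

An experiment often reaches only a small part of a quantum system. A qubit may be coupled to defects, to a spin network, or to the auxiliary degrees of freedom in a Markovian embedding of its noise. One then fits a Gorini–Kossakowski–Sudarshan–Lindblad (GKSL) equation to the whole. The fitted energies, rates and entanglement describe the device only if all physical models of the data agree on them.

For closed systems, Burgarth and Yuasa proved that controllability gives identifiability up to a unitary [2]. Owari *et al.* identified a hidden environment by steering it into a maximally entangled state [3], and Chen, Cotler and Huang identified generic Hamiltonians in structured families from a single site [4]. For open systems, Burgarth and Yuasa obtained identifiability up to similarity and showed that the similarity need not be unitary [5]. Parvaiz *et al.* [1] remove this freedom with a complete set of preparations or measurements. They single out positivity and known structure as the quantum ingredients of the problem, and leave partial observations open. Here we ask how much positivity achieves when nothing is assumed about the structure of competing models.

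The closest works concern positivity at the boundary of the physical set. It fixes the gauge of ideal gate sets [6], and it shrinks the set of generators consistent with finite data [7]. Flammia, Sinha and Tong use vanishing dissipative coefficients to fix individual Hamiltonian coefficients, given trusted control of every qubit [8]. In the interior, positivity imposes no local restriction [9]. Uniqueness up to a unitary is also known for quantum Markov chains whose entire output is accessible [10], while the recent mixed-state theorems of Ref. [11] keep the final memory accessible. The existence of completely positive realizations is studied in Ref. [12]. In our setting, neither the hidden system nor any of its emitted noise is observed.

We obtain three results. Result 1 gives an explicit algebraic condition under which every finite-dimensional model of the data is a dilation of the true one. Result 2 shows that the condition holds generically with up to $d^2-2$ noise channels on the probe, and that generic identifiability ends there if hidden noise is allowed. For a qubit, the transition lies between two and three channels, however large the hidden system is. Result 3 describes the entire minimal-dimension ambiguity of generic two-body networks with local or collective noise.

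Section II fixes the setting, and Sec. III expresses equality of data as a relation between hidden systems. Section IV contains the main results, Sec. V an example, and Sec. VI the passage to finite data. Result 3 is proved in the Appendix.

## II. Background

### A. Open Quantum Systems

The probe $S$ has dimension $d\ge2$ and the hidden part $E$ has dimension $D\ge2$. We write $\mathcal B_S,\mathcal B_E,\mathcal B_{SE}$ for the operator spaces and set $n=d^2-1$. A *model* is an initial state $\rho_0$ on $SE$ together with a GKSL generator

$$
\mathcal L(\rho)=K\rho+\rho K^\dagger+\sum_jV_j\rho V_j^\dagger,\qquad K=-iH-\tfrac12\sum_jV_j^\dagger V_j. \tag{1}
$$

A jump operator is *hidden* if it has the form $1\otimes b$.

We use the following standard facts [13]. The maps (1) are exactly the generators of semigroups of completely positive (CP), trace-preserving maps. Every Hermiticity-preserving, trace-annihilating map has a unique Hermitian Kossakowski matrix $\gamma$ in a given orthonormal traceless basis. This matrix depends linearly on the map, and the map has the form (1) if and only if $\gamma\succeq0$. Unitary conjugation preserves the spectrum of $\gamma$. We also use that every Kraus operator of a multiple of the identity map is a scalar.

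### B. Elements of system identification

The controls are $\mathcal N_c=-i[H_c\otimes1,\cdot\,]$, where the known operators $iH_c$ generate $\mathfrak{su}(d)$. We set $\mathcal N_0=0$ and fix an amplitude $\alpha\ne0$. In addition to these pulses, which are those of Ref. [1], the probe can be measured during a run. Outcome $s$ acts as $\mathcal P_s(\rho)=(|s\rangle\langle s|\otimes1)\rho(|s\rangle\langle s|\otimes1)$.

An *experiment* $\mathcal E$ is a finite, possibly empty, product of the maps $e^{t(\mathcal L+\alpha\mathcal N_c)}$, $t\ge0$, and $\mathcal P_s$. Its datum is the probability $\operatorname{Tr}\mathcal E(\rho_0)$. Primes refer to a competing model, with the same probe operations and any finite hidden dimension $D'\ge1$. Two models are *equivalent* if all their data agree.

A map on $\mathcal B_E$ is understood to act as the identity on the probe. If a bijection $T:\mathcal B_E\to\mathcal B_{E'}$ preserves trace and Hermiticity, then

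$$
\mathcal L'=T\mathcal LT^{-1},\qquad \rho_0'=T(\rho_0) \tag{2}
$$

gives the same data, although it need not be physical. The models are *unitarily equivalent* if (2) holds with $T=\operatorname{Ad}_U=U(\cdot)U^\dagger$ for a unitary $U$. This freedom can never be removed from the probe.

We call a model *identifiable* if every equivalent model with $D'\le D$ is unitarily equivalent to it. The competitor may have any Hamiltonian, any initial state and any number of jump operators.

## III. A Dynamical-Systems View of the Hidden Part

### A. Block form of the generator

Let $F_0=1$ and let $F_1,\dots,F_n$ be any basis of the traceless probe operators. Expand $V_j=\sum_aF_a\otimes v_{ja}$ and $K=\sum_aF_a\otimes K_a$. The maps $\sigma\mapsto F_a\sigma F_b^\dagger$ form a basis of the probe superoperators, so there is a unique decomposition

$$
\mathcal L(\sigma\otimes X)=\sum_{a,b=0}^nF_a\sigma F_b^\dagger\otimes\mathcal L_{ab}(X).
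$$

For $a,b\ge1$, Eq. (1) gives

$$
\begin{aligned}
\mathcal L_{ab}(X)&=\sum_jv_{ja}Xv_{jb}^\dagger,\\
\mathcal L_{a0}(X)&=K_aX+\sum_jv_{ja}Xv_{j0}^\dagger,\\
\mathcal L_{0a}(X)&=\mathcal L_{a0}(X^\dagger)^\dagger .
\end{aligned} \tag{3}
$$

Hidden jump operators and the hidden Hamiltonian enter only $\mathcal L_{00}$.

### B. Jointly reachable states

For two models, let $\widehat{\mathcal R}$ be the complex span of the pairs $(\mathcal E\rho_0,\mathcal E'\rho_0')$ over all experiments.

**Lemma 1.** If the models are equivalent, then $\widehat{\mathcal R}=\mathcal B_S\otimes\mathcal R$ for a subspace $\mathcal R\subseteq\mathcal B_E\oplus\mathcal B_{E'}$. This subspace is closed under adjoints, is invariant under every $\mathcal L_{ab}\oplus\mathcal L'_{ab}$, and contains $(\operatorname{Tr}_S\rho_0,\operatorname{Tr}_S\rho_0')$. Every $(X,X')\in\mathcal R$ satisfies $\operatorname{Tr}X=\operatorname{Tr}X'$.

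*Proof.* Differentiating in the pulse durations shows that $\widehat{\mathcal R}$ is invariant under $\mathcal L\oplus\mathcal L'$ and the $\mathcal N_c$. It is therefore invariant under all unitary conjugations of the probe. Combining these with $\mathcal P_s$ gives the maps $\sigma\mapsto\langle\phi|\sigma|\phi\rangle\,|\psi\rangle\langle\psi|$, which span all probe superoperators. Hence $\widehat{\mathcal R}=\mathcal B_S\otimes\mathcal R$. Invariance under the blocks follows from linear independence of the maps $F_a(\cdot)F_b^\dagger$. The remaining claims hold because the spanning pairs are Hermitian, have equal traces, and include $(\rho_0,\rho_0')$. $\square$

## IV. Identifiability from a Probe

### A. The interface condition

Choose integers $0\le r<p\le n$ such that $v_{ja}=0$ whenever $j>r$ and $1\le a\le p$. The main case is $p=n$, in which all jump operators after the first $r$ are hidden.

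Suppose that the $rD\times rD$ block matrix $G=(v_{ja})_{j,a=1}^r$ is invertible, which is vacuous for $r=0$. For $1\le a\le r<c\le p$, define operators $B_{ac}$ and $Q_c$ on $E$ by

$$
v_{jc}=\sum_{a=1}^rv_{ja}B_{ac}\quad(1\le j\le r),\qquad Q_c=K_c-\sum_{a=1}^rK_aB_{ac}. \tag{4}
$$

We call the data $(v_{ja},K_a)$ *generating* if $G$ is invertible and the $B_{ac},Q_c$ generate $\mathcal B_E$ as a unital algebra.

The generator satisfies the **interface condition** if, for some choice of basis, $r$ and $p$, both $(v_{ja},K_a)$ and $(v_{ja}^\dagger,K_a^\dagger)$ are generating.

Equation (4) uses $r$ probe directions to cancel $r$ noise channels. The remaining directions then give noiseless information. This resembles the elimination of unknown inputs in classical system inversion [14].

### B. The role of complete positivity

The coefficients $B_{ac}$ act on the hidden system, so the experimenter cannot perform this cancellation directly. The next lemma overcomes the difficulty by a dimension count. It is an algebraic, dissipative counterpart of the steering idea in Ref. [3].

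**Lemma 2.** Let $\mathcal L_{ab}$ and $\mathcal L'_{ab}$, for $1\le a\le p$ and $0\le b\le p$, be two families of the form (3). Suppose that the unprimed data are generating. Let $\mathcal R\subseteq\mathcal B_E\oplus\mathcal B_{E'}$ be a subspace, closed under adjoints and invariant under these pairs of maps, such that

1. $(0,X')\in\mathcal R$ and $X'\succeq0$ imply $X'=0$;
2. $\mathcal R$ contains a pair $(X_0,X_0')$ of positive semidefinite operators with $X_0\ne0$.

Then there is a CP map $\Theta:\mathcal B_E\to\mathcal B_{E'}$ with $(X,\Theta X)\in\mathcal R$ for all $X$.

*Proof.* Call a subspace $M\subseteq\mathbb C^{D\times w}$ *matched* if there is a linear map $\xi\mapsto\xi'$ from $M$ to some $\mathbb C^{D'\times w'}$ such that

$$
(\xi\eta^\dagger,\xi'\eta'^\dagger)\in\mathcal R\qquad\text{for all }\xi,\eta\in M.
$$

By hypothesis 2, $M_0=\mathbb CX_0^{1/2}$ is matched. We give two ways of producing new matched spaces and then iterate them.

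*Step 1: jumps.* For $\boldsymbol\xi=(\xi_1,\dots,\xi_p)\in M^p$, put

$$
\mathbf V\boldsymbol\xi=\Big[\sum_{a=1}^pv_{1a}\xi_a\ \Big|\ \cdots\ \Big|\ \sum_{a=1}^pv_{ra}\xi_a\Big]\in\mathbb C^{D\times rw}.
$$

Define $\mathbf V'\boldsymbol\xi'$ in the same way, using all the primed jump operators. By (3),

$$
(\mathbf V\boldsymbol\xi)(\mathbf V\boldsymbol\eta)^\dagger=\sum_{a,b=1}^p\mathcal L_{ab}(\xi_a\eta_b^\dagger).
$$

This operator and its primed version therefore form a pair in $\mathcal R$. Taking $\boldsymbol\eta=\boldsymbol\xi$ and using hypothesis 1 gives

$$
\mathbf V\boldsymbol\xi=0\quad\Longrightarrow\quad\mathbf V'\boldsymbol\xi'=0. \tag{5}
$$

Thus $\mathbf V\boldsymbol\xi\mapsto\mathbf V'\boldsymbol\xi'$ is well defined, and $\mathbf V(M^p)$ is matched.

*Step 2: drift.* Put

$$
Z=\{\boldsymbol\xi\in M^p:\mathbf V\boldsymbol\xi=0\},\qquad \mathbf K\boldsymbol\xi=\sum_{a=1}^pK_a\xi_a,\qquad M^+=M+\mathbf KZ.
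$$

Suppose that two matrices $\zeta,\zeta'$ satisfy $(\xi\zeta^\dagger,\xi'\zeta'^\dagger)\in\mathcal R$ for all $\xi\in M$. For $\boldsymbol\xi\in Z$, the jump term in (3) vanishes, so

$$
\sum_{a=1}^p\mathcal L_{a0}(\xi_a\zeta^\dagger)=(\mathbf K\boldsymbol\xi)\zeta^\dagger.
$$

By (5), the same identity holds for the primed maps. Hence

$$
\big((\mathbf K\boldsymbol\xi)\zeta^\dagger,(\mathbf K'\boldsymbol\xi')\zeta'^\dagger\big)\in\mathcal R. \tag{6}
$$

Apply (6) first with $(\zeta,\zeta')=(\eta,\eta')$, $\eta\in M$. Taking adjoints shows that it can then be applied with $(\zeta,\zeta')=(\mathbf K\boldsymbol\eta,\mathbf K'\boldsymbol\eta')$, $\boldsymbol\eta\in Z$. Consequently all the required products among the pairs $(\eta+\mathbf K\boldsymbol\xi,\eta'+\mathbf K'\boldsymbol\xi')$ lie in $\mathcal R$. By hypothesis 1, the second entry of such a pair vanishes whenever the first does. So $M^+$ is matched.

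*Step 3: growth.* We claim that some matched space contains $\mathcal B_E\,\xi$ for a nonzero $\xi$. If $r=0$, then $M^+=M+\sum_cK_cM$, and iteration from $M_0$ proves the claim.

Let $r\ge1$. Define the matched spaces

$$
M_{k+1}=\mathbf V\big((M_k^+)^p\big)\subseteq\mathbb C^{D\times w_{k+1}},\qquad w_k=r^kD.
$$

Regard $\mathbf V\boldsymbol\xi$ as an $r$-tuple of blocks. By (4),

$$
G^{-1}\mathbf V\boldsymbol\xi=\Big(\xi_a+\sum_{c>r}B_{ac}\xi_c\Big)_{a=1}^r.
$$

Therefore $G^{-1}M_{k+1}$ contains $(M_k^+)^r$ and every tuple $(B_{ac}\xi)_{a=1}^r$ with $\xi\in M_k$.

Set $e_k=\dim M_{k+1}-r\dim M_k$, and for $x\in\mathcal B_E$ define

$$
\delta_k(x)=\dim\big((M_k+xM_k)/M_k\big).
$$

This is the codimension in $M_k$ of $\{\xi\in M_k:x\xi\in M_k\}$. Hence both $\delta_k(x+y)$ and $\delta_k(xy)$ are at most $\delta_k(x)+\delta_k(y)$. The quotient $G^{-1}M_{k+1}/M_k^r$ has dimension $e_k$, and projecting it onto one component gives

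$$
0\le\dim M_k^+-\dim M_k\le e_k,\qquad \delta_k(B_{ac})\le e_k. \tag{7}
$$

Fix $c>r$, and suppose that $\xi$ and all the $B_{ac}\xi$ lie in $M_k$. The tuple with $\xi_c=\xi$, with $\xi_a=-B_{ac}\xi$ for $a\le r$, and with zeros elsewhere is annihilated by $\mathbf V$. Its image under $\mathbf K$ is $Q_c\xi$, which therefore lies in $M_k^+$. Together with (7), this yields $\delta_k(Q_c)\le(r+1)e_k$.

Every matrix unit of $\mathcal B_E$ is a polynomial in the $B_{ac}$ and $Q_c$. There is thus a constant $C$, independent of $k$, such that

$$
\dim\{\xi\in M_k:\mathcal B_E\,\xi\subseteq M_k\}\ge\dim M_k-Ce_k. \tag{8}
$$

The ratios $\nu_k=\dim M_k/w_k$ are positive, nondecreasing and at most $D$. They converge, so $e_k/w_k=r(\nu_{k+1}-\nu_k)\to0$. The right side of (8) is therefore positive for large $k$, which proves the claim.

*Step 4: the CP map.* Let $u^\dagger$ be a nonzero row of $\xi$, normalized to unit length. The matched space contains $xu^\dagger$ for every $x\in\mathbb C^D$. Define

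$$
\Theta(xy^\dagger)=(xu^\dagger)'\big((yu^\dagger)'\big)^\dagger.
$$

Each column of $(xu^\dagger)'$ depends linearly on $x$, and these linear maps are Kraus operators for $\Theta$. Since $(xu^\dagger)(yu^\dagger)^\dagger=xy^\dagger$, the graph of $\Theta$ lies in $\mathcal R$. $\square$

### C. Main Identifiability Results

#### 1. Models of arbitrary finite dimension

**Result 1 (every equivalent model is a dilation).** Let $\mathcal L$ satisfy the interface condition, and let $\rho_0$ be any state. For every equivalent finite-dimensional model there are a channel $\Theta:\mathcal B_E\to\mathcal B_{E'}$ and a CP map $\Lambda:\mathcal B_{E'}\to\mathcal B_E$ such that

$$
\Lambda\rho_0'=\rho_0,\qquad \Lambda\,\mathcal E'\,\Theta=\mathcal E\quad\text{for every experiment}. \tag{9}
$$

In particular, $D'\ge D$, and $(\mathcal L,\rho_0)$ is identifiable.

*Proof.* We first discard the part of the competitor that is never populated. Consider all operators obtained from $\rho_0'$ by the maps $e^{t\mathcal L'}$ and by CP maps on the probe. Their supports span a subspace that is invariant under all probe operators, and hence has the form $\mathcal H_S\otimes\mathcal H_0$. A finite sum $\omega$ of them has exactly this support.

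Every positive operator on this subspace is dominated by a multiple of $\omega$. So $e^{t\mathcal L'}$ restricts to a CP trace-preserving semigroup there, and the restriction is an equivalent model. It suffices to treat this model, since $\Lambda$ can afterwards be composed with compression to $\mathcal H_0$. We may thus assume that the space $\mathcal R$ of Lemma 1 contains a pair whose second entry, $\operatorname{Tr}_S\omega$, is positive definite.

Lemma 2 applies to $\mathcal R$, because equality of traces gives its first hypothesis. We obtain a CP map $\Theta$ with graph in $\mathcal R$. Equality of traces also makes $\Theta$ trace preserving.

Next consider the pairs of observables

$$
\mathcal O=\{(A,A'):\operatorname{Tr}AX=\operatorname{Tr}A'X'\text{ for all }(X,X')\in\mathcal R\}.
$$

This space is closed under adjoints and contains $(1,1)$. It is invariant under the trace duals of $\mathcal L_{ba}$ and $\mathcal L_{0a}$, which are

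$$
A\mapsto\sum_jv_{ja}^\dagger Av_{jb},\qquad A\mapsto K_a^\dagger A+\sum_jv_{ja}^\dagger Av_{j0}.
$$

These maps have the form (3), with the generating data $(v_{ja}^\dagger,K_a^\dagger)$. If $(0,A')\in\mathcal O$ and $A'\succeq0$, pairing with $\operatorname{Tr}_S\omega$ gives $A'=0$. Lemma 2 therefore provides a CP map with graph in $\mathcal O$. Its trace dual $\Lambda$ is CP and satisfies $\Lambda X'=X$ for all $(X,X')\in\mathcal R$.

This gives $\Lambda\rho_0'=\rho_0$. For any $Y\in\mathcal B_{SE}$, the pair $(Y,\Theta Y)$ lies in $\widehat{\mathcal R}$, and hence so does $(\mathcal EY,\mathcal E'\Theta Y)$. Applying $\Lambda$ proves (9).

The empty experiment gives $\Lambda\Theta=\mathrm{id}$, so $D'\ge D$. All products $\Lambda_k\Theta_l$ of Kraus operators are scalars, and one is nonzero. If $D'=D$, the corresponding $\Lambda_k$ is invertible, and every $\Theta_l$ is a multiple of its inverse. Trace preservation then gives $\Theta=\operatorname{Ad}_U$ with $U$ unitary, and $\Lambda=\Theta^{-1}$. Differentiating (9) gives (2). $\square$

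Result 1 also shows that classical memory cannot replace any of the hidden quantum system. Suppose that all reachable states of a competitor are block diagonal with respect to hidden projections $\Pi_i$. Then so is the range of $\Theta$. Some product $\Lambda_k\Pi_i\Theta_l$ is therefore a nonzero scalar, and that block has dimension at least $D$.

The freedom to take $p<n$ covers structured noise. For a qubit probe, allow any number of jump operators $\sigma_z\otimes b_j+1\otimes b_j'$. Choose $(F_1,F_2,F_3)=(\sigma_x,\sigma_y,\sigma_z)$, $p=2$ and $r=0$. Result 1 then applies whenever the coefficients of $\sigma_x$ and $\sigma_y$ in $H$ generate $\mathcal B_E$.

#### 2. The threshold

Consider models with an arbitrary Hamiltonian, $r$ arbitrary jump operators $V_1,\dots,V_r$ on $SE$, and $h$ hidden jump operators. "Almost every" refers to Lebesgue measure on matrix entries.

**Result 2 (sharp threshold).** Let $d,D\ge2$.

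(a) If $1\le r\le d^2-2$, then for almost every $(V_1,\dots,V_r)$ the conclusions of Result 1 hold for all Hamiltonians, all hidden jump operators and all initial states. If $r=0$, they hold for almost every Hamiltonian, for all hidden jump operators and initial states.

(b) If $r\ge d^2-1$ and $h\ge1$, then a nonempty open set of these models is not identifiable. Each model in this set is equivalent to one of the same dimension whose Kossakowski matrix is positive definite and has a different spectrum.

*Proof of (a).* Take $p=n$ and a Hermitian basis $F_a$. Choose Hermitian matrices $A,J$ that generate $\mathcal B_E$, for example a diagonal matrix with distinct entries and the all-ones matrix.

For $1\le r\le n-1$, there are $r(n-r)\ge2$ blocks $v_{jc}$ with $j\le r<c$. Set two of them equal to $A$ and $J$, and set $G=1$. Then $B_{ac}=v_{ac}$, so the $B_{ac}$ alone generate $\mathcal B_E$. The same holds for the daggered data.

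In each case, choose $D^2$ words in the $B_{ac}$ that form a basis at this point. Their determinant is a rational function of the real and imaginary parts of $V_1,\dots,V_r$, and it is not identically zero. The interface condition thus holds outside the zero set of a nonzero real polynomial in these variables.

For $r=0$, the operators $iK_a$ are the coefficients of $F_a$ in $H$. Use the same argument with $iK_1=A$ and $iK_2=J$.

*Proof of (b).* We construct a generator whose similarity class accumulates at complete depolarization. Take the $F_a$ Hermitian and orthonormal, so that $\sum_{a=1}^nF_a\sigma F_a=\operatorname{Tr}(\sigma)1-\sigma/d$. On $E$, let $P=|0\rangle\langle0|$ and $s=\sum_{i=1}^{D-1}|i-1\rangle\langle i|$. Define $\mathcal L_*$ by

$$
V_a=F_a\otimes P\ \ (1\le a\le n),\qquad V_{n+1}=1\otimes\Big(\frac P{\sqrt d}+\sqrt d\,s\Big),\qquad H=\frac i2\,1\otimes(s^\dagger P-Ps).
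$$

Since $s^\dagger s=1-P$, we have $K=-1\otimes(d/2+Ps)$. Substitution in (1) gives

$$
\mathcal L_*(\sigma\otimes X)=\operatorname{Tr}(\sigma)\operatorname{Tr}(X)\,1\otimes P-d\,\sigma\otimes X+\operatorname{Tr}(\sigma)\,1\otimes\mathcal G_1(X)+\sigma\otimes\mathcal G_2(X),
$$

where

$$
\begin{aligned}
\mathcal G_1(X)&=PXP-\operatorname{Tr}(X)P,\\
\mathcal G_2(X)&=d\,sXs^\dagger+PXs^\dagger+sXP-PsX-Xs^\dagger P.
\end{aligned}
$$

Use the basis of $\mathcal B_E$ consisting of $P$, of degree zero, and the traceless operators $f_{il}=|i\rangle\langle l|-\delta_{il}P$, of degree $i+l>0$. Both $\mathcal G_1$ and $\mathcal G_2$ annihilate $P$ and strictly lower the degree of every $f_{il}$. For $\varepsilon>0$, define

$$
T_\varepsilon P=1/D,\qquad T_\varepsilon f_{il}=\varepsilon^{-(i+l)}f_{il}.
$$

This is a bijection preserving trace and Hermiticity, and $T_\varepsilon\mathcal G_\mu T_\varepsilon^{-1}=O(\varepsilon)$ for $\mu=1,2$. Hence

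$$
\lim_{\varepsilon\to0}T_\varepsilon\mathcal L_*T_\varepsilon^{-1}(\rho)=\frac{\operatorname{Tr}\rho}{D}\,1-d\,\rho.
$$

The limit has Kossakowski matrix $D^{-1}1$. Fix $\varepsilon$ so small that $\gamma(T_\varepsilon\mathcal L_*T_\varepsilon^{-1})\succ(2D)^{-1}1$.

The state $\rho_*=(1/d)\otimes P$ is sent by $T_\varepsilon$ to the maximally mixed state. Also, $\gamma(\mathcal L_*)$ is singular, because its rank is at most $d^2<d^2D^2-1$. By continuity, every model near $(\mathcal L_*,\rho_*)$ satisfies

$$
T_\varepsilon\rho_0\succ0,\qquad \lambda_{\min}\gamma(\mathcal L)<\frac1{2D}<\lambda_{\min}\gamma(T_\varepsilon\mathcal LT_\varepsilon^{-1}).
$$

Its image under (2) is therefore physical and equivalent, but not unitarily equivalent. Adding zero jump operators places $\mathcal L_*$ in the parameter space for every $r\ge n$ and $h\ge1$. $\square$

Low Kossakowski rank alone is thus not enough for generic identifiability. Failure occurs on an open set at rank $d^2$, although the full rank $d^2D^2-1$ can be arbitrarily large.

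#### 3. Networks with local or collective noise

A qubit with decay, heating and dephasing already has three noise channels. We therefore treat a class that contains such noise separately.

Consider sites $0,\dots,q$ of dimensions $d_u\ge2$, with site $0$ as the probe. Let $H$ consist of on-site terms and two-body terms $H_{uw}$, the latter being sums of products of traceless operators. Allow any number of jump operators, each a sum of single-site operators. Their scalar parts can be absorbed into the on-site Hamiltonians.

Write $\mathsf L_x(X)=xX$ and $\mathsf R_x(X)=Xx$. Let $\mathfrak m_u$ be the Lie algebra spanned by $\mathsf L_x$ and $\mathsf R_x$ with $x$ traceless on site $u$. Then $\mathcal L$ is a sum of single-site superoperators and of terms in $\mathfrak m_u\otimes\mathfrak m_w$. Across the cut between sites $<k$ and sites $\ge k$, it has the form

$$
\mathcal L=\mathcal A\otimes\mathrm{id}+\mathrm{id}\otimes\mathcal C+\sum_i\mathcal X_i\otimes\mathcal Y_i. \tag{10}
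$$

Here the $\mathcal X_i$ are a basis of $\bigoplus_{u<k}\mathfrak m_u$, and $\mathcal Y_i\in\bigoplus_{w\ge k}\mathfrak m_w$. Let $\mathfrak g_k$ be the complex Lie algebra generated by the $\mathcal Y_i$. We use the condition

$$
\mathfrak m_k\subseteq\mathfrak g_k\qquad(1\le k\le q). \tag{11}
$$

For $A\subseteq\{1,\dots,q\}$, let $\tau_A$ transpose the sites in $A$, and put $\mathcal L^A=\tau_A\mathcal L\tau_A$.

**Result 3 (networks).**

(a) Suppose that (11) holds. Up to unitary equivalence, the models with $D'\le D$ equivalent to $(\mathcal L,\rho_0)$ are exactly the pairs $(\mathcal L^A,\tau_A\rho_0)$ for which $\mathcal L^A$ is a GKSL generator and $\tau_A\rho_0\succeq0$. Different sets $A$ give unitarily inequivalent models. In particular, the network is identifiable for every initial state if and only if no $\mathcal L^A$ with $A\neq\emptyset$ is a GKSL generator.

(b) Fix jump operators of the stated form, on-site Hamiltonians and a connected graph. After a suitable numbering of the hidden sites, (11) holds for almost every choice of two-body Hamiltonians on the edges.

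The proof is in the Appendix. It proceeds site by site, as in gateway schemes for closed networks [15], but the competitor is not assumed to have any site structure.

The generator $\mathcal L^A$ is physical exactly when every $\tau_Ae^{t\mathcal L}\tau_A$ is CP. This is the partial-transpose test for entangling dynamics, applied to Lindblad generators in Ref. [16]. An ambiguity can therefore survive only at a cut where this test detects no entangling power.

## V. Example: A Dissipative Qubit Chain

Extend the two-qubit model of Ref. [1] to a chain with

$$
H=\sum_{k=0}^q\frac{\omega_k}2\sigma_z^k+\sum_{k=1}^q\delta_k\big(\sigma_+^{k-1}\sigma_-^k+\sigma_-^{k-1}\sigma_+^k\big),\qquad\delta_k\neq0.
$$

The jump operators are $\sqrt{2g_k^\pm}\,\sigma_\pm^k$ and $\sqrt{g_k^z/2}\,\sigma_z^k$. The maps $\mathcal Y_i$ span the left and right multiplications by $\sigma_\pm^k$, so (11) holds.

Transposition leaves each local dissipator unchanged. A bond with both ends transposed remains Hamiltonian. If only site $k$ of the bond $(k-1,k)$ is transposed, the bond becomes

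$$
\rho\mapsto-i\delta_k\big(\sigma_+^{k-1}\rho\,\sigma_+^k+\sigma_-^{k-1}\rho\,\sigma_-^k\big)+\text{h.c.}
$$

Up to a common normalization, the Kossakowski blocks on $(\sigma_+^{k-1},\sigma_-^k)$ and $(\sigma_-^{k-1},\sigma_+^k)$ are then

$$
\begin{pmatrix}2g_{k-1}^+&-i\delta_k\\ i\delta_k&2g_k^-\end{pmatrix},\qquad
\begin{pmatrix}2g_{k-1}^-&-i\delta_k\\ i\delta_k&2g_k^+\end{pmatrix}.
$$

Transposing only the other end conjugates these blocks. Every nonempty $A$ cuts a bond, and both blocks of that bond must be positive semidefinite if $\mathcal L^A$ is physical. Conversely, if both are positive semidefinite, then $A=\{k,\dots,q\}$ gives a GKSL generator. By Result 3, the chain is identifiable from its end qubit for every initial state if and only if

$$
\delta_k^2>4\min\{g_{k-1}^+g_k^-,\ g_{k-1}^-g_k^+\}\qquad\text{for every }k. \tag{12}
$$

Dephasing plays no role, and (12) always holds when all $g_k^+$ vanish. For the parameters of Ref. [1] it reads $0.04>0.0012$. Full control and repeated measurement of one qubit thus determine that generator, up to a rotation of the other qubit, among all two-qubit GKSL generators.

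## VI. Finite Data and Stability

Finitely many sampled experiments suffice when the generator is bounded. Put $N=dD$ and consider the compact class of models of this dimension with traceless $H$ and $\|H\|+\operatorname{Tr}\gamma\le\Omega$, in the Kossakowski parametrization. Choose $\Delta t$ with

$$
2\big(\Omega+|\alpha|\max_c\|H_c\|\big)\Delta t<\pi.
$$

Reference [1] proves $|\operatorname{Im}\lambda|\le2(\|H\|+\operatorname{Tr}\gamma)$ for the eigenvalues of a GKSL generator. Following its argument, $\Delta t$ times the joint generator $(\mathcal L+\alpha\mathcal N_c)\oplus(\mathcal L'+\alpha\mathcal N_c)$ is the principal logarithm of its exponential, and hence a polynomial in it. Pulses of duration $\Delta t$ and measurements therefore generate all of $\widehat{\mathcal R}$. Since $\dim\widehat{\mathcal R}\le2N^2$, products of at most $2N^2$ factors decide equivalence.

Let $\vec p$ collect their probabilities, and fix an identifiable model $(\mathcal L,\rho_0)$ in the class. There are constants $C,\beta>0$ such that every model in the class obeys

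$$
\min_U\big(\|\mathcal L'-\operatorname{Ad}_U\mathcal L\operatorname{Ad}_U^{-1}\|+\|\rho_0'-\operatorname{Ad}_U\rho_0\|\big)\le C\,\|\vec p\,'-\vec p\|^\beta.
$$

This is the Łojasiewicz inequality [17]: continuous subanalytic functions on a compact subanalytic set with $f^{-1}(0)\subseteq g^{-1}(0)$ satisfy $|g|\le C|f|^\beta$. A global least-squares fit over the physical class is therefore consistent as the shot count grows. The constants depend on the model, and we make no claim of efficiency.

## VII. Conclusion

Complete positivity can replace access to the hidden part of an open quantum system. With trusted control and repeated measurement of the probe, and with hidden noise allowed, it does so for almost every model exactly when at most $d^2-2$ noise channels act on the probe. Below this threshold, every finite-dimensional explanation of generic data is a dilation of the true one. For generic two-body networks with local or collective noise, the minimal-dimension ambiguity is finite and is decided by partial transposition.

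Several questions remain open. Above the threshold we have proved failure on an open set, but have not classified the identifiable models. We also do not know whether the threshold changes without intermediate measurements, or whether the physical realization can be recovered in polynomial time below it.

## Appendix: Proof of Result 3

### 1. Reduction to a similarity

Let $\mathfrak A$ be the algebra generated by $\mathcal L$ and all probe superoperators. Suppose that it contains all superoperators on the sites $<k$. It then contains the coefficients of $\mathcal L$ in any basis of those superoperators, and so contains every $\mathrm{id}\otimes\mathcal Y_i$ in (10). By (11), it contains $\mathfrak m_k$, and hence all superoperators on site $k$. By induction, $\mathfrak A$ is the full superoperator algebra.

Take an equivalent model with $D'\le D$. Fullness of $\mathfrak A$ implies that $\widehat{\mathcal R}$ projects onto $\mathcal B_{SE}$. If $(Y,0)\in\widehat{\mathcal R}$, then $\operatorname{Tr}\mathcal W(Y)=0$ for all $\mathcal W\in\mathfrak A$, so $Y=0$. Thus $\mathcal R$ projects onto $\mathcal B_E$ and injects into $\mathcal B_{E'}$.

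It follows that $D'=D$ and that $\mathcal R$ is the graph of a bijection $T$. By Lemma 1, $T$ preserves trace and Hermiticity and satisfies (2). The graph of any map satisfying (2) contains $\mathcal R$, so $T$ is unique. This is the similarity argument of Ref. [5].

### 2. Fixing one site

We show by induction on $k$ that there are a unitary $U$ and a set $A\subseteq\{1,\dots,k-1\}$ with

$$
\operatorname{Ad}_U\,T\,\tau_A=\mathrm{id}_{1,\dots,k-1}\otimes T_k, \tag{A1}
$$

where $T_k$ is a bijection on the sites $\ge k$ that preserves trace and Hermiticity. The case $k=1$ is immediate.

Assume (A1) for some $k\le q$. The GKSL generator $\mathcal L''=\operatorname{Ad}_U\mathcal L'\operatorname{Ad}_U^{-1}$ equals $T_k\mathcal L^AT_k^{-1}$. Conjugation by $\tau_A$ preserves each $\mathfrak m_u$. Hence $\mathcal L^A$ has the form (10) with the same $\mathcal Y_i$ and another basis $\mathcal X_i$.

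Apply the block decomposition (3) to $\mathcal L''$, treating all sites $<k$ as the probe. Only the first term of (10) contributes to blocks with $a,b\ge1$. Thus $\mathcal L''_{aa}$ is a multiple of the identity, and all its Kraus operators $v''_{ja}$ are scalars. By (3), both $\mathcal L''_{a0}$ and $\mathcal L''_{0a}$ belong to the Lie algebra

$$
\mathfrak l=\{\mathsf L_x+\mathsf R_y: x,y\text{ act on the sites }\ge k\}.
$$

Each $T_k\mathcal Y_iT_k^{-1}$ is a linear combination of these blocks and the identity. Condition (11) therefore gives $T_k\mathfrak m_kT_k^{-1}\subseteq\mathfrak l$. Since $[\mathfrak m_k,\mathfrak m_k]=\mathfrak m_k$, the image lies in $[\mathfrak l,\mathfrak l]$. For traceless $x$ on site $k$, we can thus write

$$
T_k\mathsf L_xT_k^{-1}=\mathsf L_{\pi(x)}+\mathsf R_{\tilde\pi(x)},
$$

with unique traceless $\pi(x)$ and $\tilde\pi(x)$. Both $\pi$ and $-\tilde\pi$ are representations of $\mathfrak{sl}(d_k)$.

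Let $x$ be the traceless part of a rank-one projection. Then $\mathsf L_x$ has exactly two eigenvalues. The spectrum of the right side is the sumset of the spectra of $\pi(x)$ and $\tilde\pi(x)$. Two subsets of $\mathbb C$ with at least two elements each have at least three sums. So one of these two operators has a single eigenvalue, which is zero by tracelessness. Representations of $\mathfrak{sl}(d_k)$ preserve diagonalizability, so this operator vanishes. Simplicity of $\mathfrak{sl}(d_k)$ now gives $\pi=0$ or $\tilde\pi=0$.

Preservation of Hermiticity gives

$$
T_k\mathsf R_xT_k^{-1}=\mathsf R_{\pi(x^\dagger)^\dagger}+\mathsf L_{\tilde\pi(x^\dagger)^\dagger}.
$$

If $\pi=0$, add $k$ to $A$ and replace $T_k$ by $T_k\tau_k$. Since $\tau_k\mathsf L_x\tau_k=\mathsf R_{x^\top}$, this reduces us to the case $\tilde\pi=0$.

Setting $\pi(1)=1$, we now have $T_k\mathsf L_xT_k^{-1}=\mathsf L_{\pi(x)}$ for all $x$ on site $k$, so $\pi$ is a unital algebra homomorphism. The map $\mathsf L_x-\mathsf R_x$ annihilates the trace, and so does its conjugate by $T_k$. This forces $\pi(x)=\pi(x^\dagger)^\dagger$. Hence $\pi$ is a $*$-homomorphism, and there is a unitary $U_k$ with $U_k\pi(x)U_k^\dagger=x\otimes1$.

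The map $\operatorname{Ad}_{U_k}T_k$ commutes with all $\mathsf L_x$ and $\mathsf R_x$ on site $k$. It therefore equals $\mathrm{id}_k\otimes T_{k+1}$, which completes the induction.

After the last site, trace preservation gives $T_{q+1}=1$, so $T=\operatorname{Ad}_U^{-1}\tau_A$. Conversely, every physical partial transpose is equivalent to the true model by (2). If $A$ and $A'$ gave unitarily equivalent models, uniqueness of $T$ would make $\tau_A\tau_{A'}$ a unitary conjugation. A nontrivial partial transposition is not CP, so $A=A'$. The last assertion of (a) follows because the maximally mixed state is fixed by every $\tau_A$.

### 3. Generic couplings

Number the sites so that each $k\ge1$ has a neighbour $u<k$. Write $H_{uk}=\sum_aF_a\otimes h_a$ in a Hermitian traceless basis on site $u$. In (10), use the basis of single-site left and right multiplications. The coefficients of $\mathsf L_{F_1}$ and $\mathsf L_{F_2}$ are

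$$
\mathcal Y_a=\mathsf L_{x_a}+\mathcal Z_a,\qquad x_a=x_a^0-ih_a\qquad(a=1,2).
$$

Here $x_a$ is traceless on site $k$. The map $\mathcal Z_a$ lies in the complementary ideal $\mathfrak r$, spanned by the traceless right multiplications on site $k$ and by the $\mathfrak m_w$ with $w>k$. Neither $x_a^0$ nor $\mathcal Z_a$ depends on $H_{uk}$.

A nonzero polynomial on $\mathfrak{sl}(d_k)$ is nonzero almost everywhere on any translate of $\mathfrak{su}(d_k)$. So, for almost every $h_1$, the eigenvalue differences $\lambda_i-\lambda_l$ of $x_1$, $i\neq l$, are nonzero, pairwise distinct, and outside the spectrum of $\operatorname{ad}\mathcal Z_1$ on $\mathfrak r$. For almost every $h_2$, all off-diagonal entries of $x_2$ in an eigenbasis of $x_1$ are then nonzero.

The spectral projection of $\operatorname{ad}\mathcal Y_1$ at $\lambda_i-\lambda_l$ is a polynomial in $\operatorname{ad}\mathcal Y_1$. Applied to $\mathcal Y_2$, it gives a nonzero multiple of $\mathsf L_{e_{il}}$, where $e_{il}$ is the matrix unit in that eigenbasis. Thus $\mathfrak g_k$ contains all traceless left multiplications on site $k$.

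The last sum in (10) preserves Hermiticity, so $\mathfrak g_k$ is closed under $\mathcal Y\mapsto[X\mapsto\mathcal Y(X^\dagger)^\dagger]$. It therefore contains the right multiplications as well. Fubini's theorem and a finite intersection over $k$ prove (b). $\square$
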